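# Repairing negative curvature can trap a scalar-model trust region method at degenerate saddle points: a sharp local threshold in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract**

The trust region method of Saeidian and Peyghami replaces the Hessian by a scalar, repairs this scalar when it is negative, and resets it to $\theta_1$ or to $\theta_2>\theta_1$ when it is too small or too large. Under mild conditions on the parameters, we show that its first-order convergence theorem cannot be improved to almost sure avoidance of strict saddle points. Consider a strict saddle point with negative semidefinite Hessian $H$, and put $K(H)=\det(I-H/\theta_1)^{-1}+\det(I-H/\theta_2)^{-1}$. If $K(H)<1$, only a null set of starting points converges to it without leaving a small neighborhood. If $K(H)>1$, $H$ has a one-dimensional kernel, and either the dimension is two or $\theta_2/\theta_1$ is irrational, we construct a coercive $C^\infty$ objective for which open sets of starting points do so, in every neighborhood. In the plane, the threshold for the negative eigenvalue of a degenerate saddle point is therefore $-\sqrt{\theta_1\theta_2}$. The case of equality is left open. A second planar example works simultaneously for any prescribed compact set of pairs $(\theta_1,\theta_2)$, with an arbitrarily small Lipschitz constant of the gradient.

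**Keywords:** Trust region methods; Scalar approximation of the Hessian; Negative curvature; Strict saddle points; Sharp threshold.

## 1 Introduction

We consider the problem

$$\min_{x\in\mathbb R^n}f(x),\tag{1}$$

with $f$ of class $C^2$ and possibly nonconvex. When the model Hessian of a trust region method is a positive scalar, the subproblem has a closed-form solution along the negative gradient. The best known scalar is the quotient of Barzilai and Borwein [2]. Biglari and Solimanpur in [3] refined it by means of function values.

Saeidian and Peyghami in [13] combined the scalar of [3] with an adaptive radius and the nonmonotone term of [1]. They also introduced a repair which makes the scalar positive whenever it comes out negative. They proved that $\liminf\|\nabla f(x_k)\|=0$ and indicated a superlinear rate under further assumptions. Limits on the rate of the underlying Barzilai–Borwein iteration have since been found in [8, 16]. Our question concerns the kind of stationary point that is reached.

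A *strict saddle point* is a stationary point whose Hessian has a negative eigenvalue; the Hessian may be singular. Lee et al. in [7] showed that, if $\nabla f$ is $L$-Lipschitz, gradient descent with a fixed step size below $1/L$ converges to such points only from a null set. Step sizes prescribed in advance are treated in [10, 11]. Muşat and Boumal in [9] proved avoidance, for almost every initial step size, for a line search whose step size eventually becomes constant. They point out that these arguments do not cover step sizes which keep changing with the iterates. The counterexamples in [14] and [9, Remark 6] use one exceptional step size, for which the iteration map collapses an open set lying away from the saddle point. The effect of the radius rule on second-order convergence is studied in [12].

We show that, near a saddle point with negative semidefinite Hessian $H$, the method of [13] is gradient descent with two step sizes. The repair selects the short one exactly when the curvature estimate is negative. This switch can steer an open set of starting points into the saddle point, although both iteration maps are local diffeomorphisms which repel from it. Under the parameter conditions A2 of Section 3, the deciding quantity is

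$$K(H)=\frac1{\det(I-H/\theta_1)}+\frac1{\det(I-H/\theta_2)}.\tag{2}$$

- If $K(H)<1$, the saddle point is locally avoided. Without the repair, it is locally avoided whatever the value of $K(H)$ (Theorem 1).
- If $K(H)>1$, $\dim\ker H=1$, and either $n=2$ or $\theta_2/\theta_1$ is irrational, then for some $C^\infty$ objective with this Hessian the saddle point attracts open sets (Theorem 3).
- For any compact set of pairs $(\theta_1,\theta_2)$, one planar objective with arbitrarily small $L$ has such a saddle point for all of them (Theorem 4). Thus neither small step sizes nor generic parameters restore avoidance.

For the parameter values tested in [13], we also show that a planar saddle point with eigenvalues below $10^6$ is locally avoided unless it is degenerate (Corollary 1). We are not aware of an earlier criterion of the form (2), or of matching examples, for a gradient method with switching step sizes.

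Three ideas come from other fields. The volume count in Theorem 1 is the one used for data-rate bounds in control [15]. The shrinking scales in Section 4 follow the zooming of Brockett and Liberzon [5]. The path count in Lemma 3 resembles enumerative coding [6]. The difficulty here is that the feedback law is fixed by the algorithm, so that measurement and control must both be produced by one smooth objective.

Section 2 recalls the algorithm, Section 3 proves the avoidance results, and Section 4 constructs the examples. Section 5 contains concluding remarks.

## 2 The algorithm

Write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$ and

$$N_f(x,x')=4\big(f(x)-f(x')\big)+\big(3\nabla f(x')+\nabla f(x)\big)^T(x'-x).$$

The scalar of [3] is $\hat\gamma_k=N_f(x_{k-1},x_k)/\|d_{k-1}\|^2$, where $d_{k-1}=x_k-x_{k-1}$. After substitution of the correction term, formula (8) of [13] becomes

$$\gamma_k=\begin{cases}\hat\gamma_k,&\hat\gamma_k\ge0,\\ \delta/\|d_{k-1}\|^2,&\hat\gamma_k<0.\end{cases}\tag{3}$$

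The trial step and the predicted reduction are

$$d_k=-\alpha_kg_k,\qquad \alpha_k=\min\Big\{\frac1{\gamma_k},\frac{\Delta_k}{\|g_k\|}\Big\},\qquad Pred_k=\alpha_k\Big(1-\frac{\alpha_k\gamma_k}2\Big)\|g_k\|^2.$$

The ratio is $r_k=(R_k-f(x_k+d_k))/Pred_k$, where

$$R_k=\epsilon_k\max_{0\le i\le\min\{k,M\}}f_{k-i}+(1-\epsilon_k)f_k.$$

We allow arbitrary weights $\epsilon_k\in[0,1]$.

**Algorithm 1** ([13], with zero stopping tolerance)

**Input:** $x_0$, $0<\mu<\mu_1<\mu_2\le1$, $0<\sigma_0<1<\sigma_1$, $0<\theta_1<\theta_2$, a positive integer $M$, and $\epsilon,\delta,\nu_0,\nu_{\max},\Delta_{\max}>0$.

**Step 0:** Put $k=0$ and $\gamma_0=1$.

**Step 1:** Stop if $g_k=0$. Otherwise put $\Delta_k=\min\{\nu_k\|g_k\|/\gamma_k,\Delta_{\max}\}$.

**Step 2:** Compute $d_k$ and $r_k$.

**Step 3:** If $r_k<\mu$, multiply $\Delta_k$ by $\sigma_0$ and return to Step 2.

**Step 4:** Put $x_{k+1}=x_k+d_k$.

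**Step 5:** Compute $\gamma_{k+1}$ from (3). Replace it by $\theta_1$ if it is at most $\epsilon$, and by $\theta_2$ if it is at least $1/\epsilon$.

**Step 6:** Let $\nu_{k+1}$ be $\sigma_0\nu_k$ if $r_k<\mu_1$, $\min\{\sigma_1\nu_k,\nu_{\max}\}$ if $r_k>\mu_2$, and $\nu_k$ otherwise. Increase $k$ and return to Step 1.

**Remark 1.** A run that stops is continued as a constant sequence. The statement of the algorithm in [13] has $\nu_0=1$. The experiments there use $\nu_0=1/4$, $\sigma_1=4$, $\nu_{\max}=256$, $\mu_2=3/4$, $\theta_1=\epsilon=10^{-6}$ and $\theta_2=10^6$.

**Remark 2.** The quantity $N_f(x,x')$ is linear in $f$, vanishes for affine $f$, and is invariant under affine changes of variables. It depends only on the values and gradients of $f$ at $x$ and $x'$.

## 3 Convergence analysis

We use the following assumptions throughout.

**A1.** The function $f$ is of class $C^2$, and $x^*$ is a strict saddle point with Hessian $H$.

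**A2.** The parameters satisfy $\epsilon<1$, $\theta_1<1/\epsilon$, $\nu_{\max}\ge1$ and $\sigma_1\nu_0\ge1$.

The values in Remark 1 satisfy A2. We write $a=1/\theta_1$ and $b=1/\theta_2$, so that $a>b$.

For a neighborhood $V$ of $x^*$, let $S(V)$ be the set of starting points whose iterates all lie in $V$ and converge to $x^*$. We say that $x^*$ is *locally avoided* if $S(V)$ has Lebesgue measure zero for some $V$. We call $x^*$ a *trap* if $S(V)$ has nonempty interior for every $V$. These local notions disregard the distant collapses mentioned in Section 1.

**Lemma 1.** *Let $d=x'-x$ and $h(s)=d^T\nabla^2f(x+sd)d$. Then*

$$N_f(x,x')=\int_0^1(4s-1)h(s)\,ds.$$

*In particular, $|N_f|\le\frac54\max|h|$, and $N_f>0$ whenever $0<\max h<9\min h$.*

*Proof.* Integrate by parts. The positive and negative parts of $4s-1$ have integrals $9/8$ and $1/8$. □

**Lemma 2.** *Let $H$ be negative semidefinite. There is a ball $V$ around $x^*$ such that, while the iterates stay in $V$, every first trial step is accepted and decreases $f$. Moreover, $\alpha_0=\min\{1,\nu_0\}$ and, for $k\ge1$,*

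$$\alpha_k=\begin{cases}a,&N_f(x_{k-1},x_k)\ge0,\\ b,&N_f(x_{k-1},x_k)<0.\end{cases}\tag{4}$$

*Proof.* Fix $\omega>0$ with $\frac54\omega<\min\{\epsilon,\theta_1\}$. Choose $V$ so small that every step $d=-\alpha\nabla f(x)$, with $x\in V$ and $0<\alpha\le\max\{1,a\}$, satisfies $\|d\|\le\min\{\Delta_{\max},\sqrt{\delta\epsilon}\}$ and has $\|\nabla^2f-H\|\le\omega$ along it.

Suppose that $\gamma_k\in\{1,\theta_1,\theta_2\}$, which holds for $k=0$. The first trial step has $\alpha_k=\min\{1,\nu_k\}/\gamma_k$, and

$$f_k-f(x_k+d_k)\ge\alpha_k(1-\alpha_k\omega/2)\|g_k\|^2>Pred_k>0.$$

Since $R_k\ge f_k$, we get $r_k>1\ge\mu_2$. Hence the step is accepted, and $\nu_{k+1}\ge1$ by A2 and induction.

Lemma 1 gives $\hat\gamma_{k+1}\le\frac54\omega<\epsilon$. If $\hat\gamma_{k+1}\ge0$, Step 5 returns $\theta_1$. Otherwise (3) gives $\delta/\|d_k\|^2\ge1/\epsilon$, and Step 5 returns $\theta_2$. □

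**Theorem 1.** *Let $H$ be negative semidefinite. If $K(H)<1$, then $x^*$ is locally avoided. If the repair is omitted, so that $\hat\gamma_k$ is passed directly to the tests in Step 5, then $x^*$ is locally avoided for every value of $K(H)$.*

*Proof.* Put $\Phi_\alpha(x)=x-\alpha\nabla f(x)$. On a small open ball $V$ as in Lemma 2, the maps $\Phi_a$, $\Phi_b$ and $\Phi_{\alpha_0}$ have positive definite derivatives. They are therefore diffeomorphisms onto their images. Let $J_\alpha=\inf_V\det\Phi_\alpha'$, and shrink $V$ until $K'=1/J_a+1/J_b<1$. Define

$$Z_0=V,\qquad Z_{i+1}=V\cap\big(\Phi_a^{-1}(Z_i)\cup\Phi_b^{-1}(Z_i)\big).$$

A change of variables gives $\operatorname{vol}Z_{i+1}\le K'\operatorname{vol}Z_i$, so $\bigcap_iZ_i$ is null. By Lemma 2, this intersection contains $\Phi_{\alpha_0}(S(V))$. Thus $S(V)$ is null.

Without the repair, the proof of Lemma 2 gives $\alpha_k=a$ for all $k\ge1$. The same argument applies with $K'=1/J_a$, since $\det(I-aH)>1$. □

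The next theorem explains why our planar examples are degenerate.

**Theorem 2.** *Let $n=2$, $\theta_1=\epsilon$ and $\mu_2<1$. If $H$ is nonsingular and its eigenvalues are less than $1/\epsilon$, then $x^*$ is locally avoided.*

*Proof.* Normalize $x^*=0$ and $f(0)=0$. If $H$ is negative definite, then $f_k\le f_0<0$ for every small $x_0\ne0$, and the claim follows.

Otherwise write $x=(y,u)$ and $H=\operatorname{diag}(\lambda_+,-\lambda_-)$, with $\lambda_\pm>0$. Given a small $\omega>0$, choose a ball $V$ so small that $\Delta_{\max}$ is inactive and $\|\nabla^2f-H\|\le\omega$ on a ball containing $V$ and all trial points generated from $V$. The constants below do not depend on $\omega$. Since $\alpha_k\le1/\epsilon$, we have $\|x_{k+1}\|=O(\|x_k\|)$.

Take $x_0\in S(V)$ and put $s_k=\max_{j\ge k}\|x_j\|$. We have

$$|u_{j+1}|\ge|u_j|+\alpha_j(\lambda_-|u_j|-\omega\|x_j\|).$$

Hence $|u_k|\le\omega s_k/\lambda_-$, since otherwise $|u_j|$ would be positive and nondecreasing for $j\ge k$. Apply this at an index $j\ge k$ with $\|x_j\|=s_k=s_j$. For small $\omega$, the acceptance rule then gives

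$$\tfrac14\lambda_+s_k^2\le f_j\le\max\{f_k,\dots,f_{k+M}\}=O(\|x_k\|^2).$$

Consequently $|u_k|=O(\omega\|x_k\|)$, and $d_k$ makes an angle $O(\omega)$ with the $y$-axis.

By Lemma 1, for $k\ge1$ we have $\hat\gamma_k=\lambda_++O(\omega)$ and $\gamma_k=\max\{\epsilon,\hat\gamma_k\}$. The first trial step then has $r_k\ge1-O(\omega)>\mu_2$. At $k=0$, all sufficiently small step sizes are accepted, so $(\alpha_0,\nu_1)$ belongs to a finite set independent of $\omega$.

Partition $S(V)$ according to this pair. Within one class, $\alpha_k=c_k/\gamma_k$ for $k\ge1$, where $c_k\le1$ is a fixed sequence bounded away from zero. For a stopped run we keep this formula, with $\hat\gamma_k=\lambda_+$ when $x_{k-1}=0$.

Let $x_k$ and $x_k'$ be two runs in one class, and put $e_k=x_k-x_k'$. We claim that

$$|\hat\gamma_k-\hat\gamma_k'|\,\|x_{k-1}\|=O(\omega)\big(\|e_{k-1}\|+\|e_k\|\big).\tag{5}$$

This is immediate if $\|e_{k-1}\|+\|e_k\|$ is at least a small fixed multiple of $\|x_{k-1}\|$. Otherwise join the pairs $(x_{k-1},x_k)$ and $(x_{k-1}',x_k')$ by a segment. Along it, the step $d$ has norm comparable to $\|x_{k-1}\|$ and makes an angle $O(\omega)$ with the $y$-axis. With $E=f-\frac12x^THx$, the estimate equals

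$$d^THd/\|d\|^2+N_E/\|d\|^2.$$

As functions of the pair, both terms have gradient $O(\omega/\|x_{k-1}\|)$. For the first, this holds because $d$ is within angle $O(\omega)$ of an eigenvector. For the second, it follows from $N_E=O(\omega\|d\|^2)$ and $\nabla N_E=O(\omega\|x_{k-1}\|)$. This proves (5).

It follows, with $e_{-1}=0$, that

$$e_{k+1}=(I-\alpha_k'H)e_k+O(\omega)\big(\|e_{k-1}\|+\|e_k\|\big).$$

Here $1+\alpha_k'\lambda_-\ge1+c$ for a constant $c>0$, and $|1-\alpha_k'\lambda_+|\le1$ for $k\ge1$. Suppose that $|e_0^u|>(1+\lambda_+)|e_0^y|$. For small $\omega$, induction gives $|e_k^y|\le|e_k^u|\le|e_{k+1}^u|$ for all $k$, which contradicts $e_k\to0$. Each class therefore lies in a Lipschitz graph and is null. □

## 4 Construction of traps

Until the end of the proof of Theorem 3, we also assume the following.

**A3.** The matrix $H\neq0$ is negative semidefinite, $\dim\ker H=1$, and $K(H)>1$. Either $n=2$ or $a/b$ is irrational.

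Write $x=(y,u)\in\mathbb R\times\mathbb R^m$ and $H=\operatorname{diag}(0,-A)$, with $A=\operatorname{diag}(\lambda_1,\dots,\lambda_m)$ positive definite. The coordinate $y$ will act as a clock, which a step of size $\alpha$ advances by almost exactly $\alpha$. We first build a finite device, called a *gate*, which halves the range of $u$. Each sequence of step sizes expands $u$, but different sequences send different parts of the range onto the same target.

**Lemma 3.** *There are a number $T\ge2$, a finite set of nodes $\mathcal T\subset[0,T]$ containing $T$, compact boxes $W_\tau\subset\mathbb R^m$ for $\tau\in\mathcal T$, and vectors $P_\tau\in\mathbb R^m$ and affine functions $\ell_\tau:\mathbb R^m\to\mathbb R$ for the nodes $\tau<T$, with the following properties.*

i) *The first three nodes are $0,a,2a$. Moreover, $P_0=0$, $\ell_0=\ell_a\equiv2$, $W_0=[-1,1]^m$ and $W_T=[-\frac12,\frac12]^m$.*

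ii) *Let $\tau<T$ and $v\in W_\tau$. Call the step size $a$ allowed if $\ell_\tau(v)\ge-1$, and $b$ allowed if $\ell_\tau(v)\le1$. For every allowed $\alpha$,*

$$\tau+\alpha\in\mathcal T,\qquad(I+\alpha A)v-\alpha P_\tau\in\operatorname{int}W_{\tau+\alpha}.$$

*Proof.* Since $K(H)>1$, some term in the binomial expansion of a high power of $K(H)$ exceeds one. Thus there are integers $p,q$ with

$$\Gamma:=\binom{p+q}p>\prod_{i=1}^m\Pi_i,\qquad\Pi_i:=(1+a\lambda_i)^p(1+b\lambda_i)^q.$$

Equivalently, $\sum_i\log\Pi_i/\log\Gamma<1$. We can therefore choose positive integers $l_i$, with sum $l$, that make all the numbers $\Gamma^{l_i}/\Pi_i^l$ as large as we wish.

A *block* is a translate of $\{p'a+q'b:0\le p'\le p,\ 0\le q'\le q\}$, with integer $p',q'$. Let $\mathcal T$ consist of $0$, $a$, and $l$ blocks placed end to end from $2a$ onwards. Assign $l_i$ of the blocks to coordinate $i$. Fix $\vartheta\in(0,1)$, and define the boxes backwards from $W_T$.

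Consider a node $\tau$, other than the last, in a block assigned to $i$. For each $\alpha\in\{a,b\}$ with $\tau+\alpha$ in the block, let $I_\alpha$ be the $i$th side of $W_{\tau+\alpha}$. At least one such $\alpha$ exists. Let $P_\tau$ have $i$th entry $z$ and all other entries zero. The preimage of $I_\alpha$ is then

$$I_\alpha'=(I_\alpha+\alpha z)/(1+\alpha\lambda_i).$$

There are two cases.

- If both step sizes occur, the two preimages move at different speeds as $z$ varies. Choose $z$ so that $I_a'$ lies to the right of $I_b'$, apart from an overlap of small length $o>0$ and midpoint $c$. Put $\ell_\tau(v)=4(v_i-c)/o$.
- If only $a$ or only $b$ occurs, take $z=0$ and $\ell_\tau\equiv2$ or $\ell_\tau\equiv-2$, respectively.

In both cases, let the $i$th side of $W_\tau$ be a closed interval of length $\vartheta\sum_\alpha|I_\alpha'|$ in the interior of $\bigcup_\alpha I_\alpha'$. This gives ii) in coordinate $i$.

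Coordinates $j\ne i$ exist only when $a/b$ is irrational. In that case $\tau$ determines the numbers $p',q'$ of long and short steps that remain in the block. Shrink the $j$th side of the block's last box about its center by the factor $\vartheta^{p'+q'}$, and divide the resulting interval by $(1+a\lambda_j)^{p'}(1+b\lambda_j)^{q'}$. With this as the $j$th side of $W_\tau$, ii) holds in coordinate $j$.

Unrolling the recursion for the $i$th side gives a sum over all paths through the block. These include the $\Gamma$ paths with $p$ long and $q$ short steps. Passing backwards through the block thus multiplies the length of side $i$ by at least $\vartheta^{p+q}\Gamma/\Pi_i$, and that of side $j\ne i$ by $\vartheta^{p+q}/\Pi_j$.

Side $i$ of $W_{2a}$ therefore has length at least $\vartheta^{l(p+q)}\Gamma^{l_i}/\Pi_i^l$. Choose the $l_i$ large and then $\vartheta$ close to one, so that $T\ge2$ and all these lengths exceed $4(1+a\|A\|)^2$. Finally, put $W_a=2(1+a\|A\|)W_0$, and let $-aP_a$ be the center of $W_{2a}$. □

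We next make the sign of $N$ select an allowed step size. Fix $h>0$ such that $3h$ is smaller than $\alpha_0$ and than every distance between two nodes.

**Lemma 4.** *There are $\xi\in(0,h/8]$ and $C^\infty$ functions $P:\mathbb R\to\mathbb R^m$ and $C:\mathbb R\to\mathbb R$, supported within distance $h$ of $\mathcal T\setminus\{0,T\}$, for which the following holds. Put*

$$F(t,v)=P(t)^Tv+C(t)-\tfrac12v^TAv,$$

*and say that $(t,v)$ is at node $\tau$ if $|t-\tau|\le\xi$ and $v\in W_\tau$.*

i) *If $(t,v)$ is at a node $\tau<T$ and $\alpha$ is allowed, then $v-\alpha\nabla_vF(t,v)\in W_{\tau+\alpha}$.*

ii) *If $(t,v)$ and $(t',v')$ are at nodes $0<\tau<\tau'<T$ and $|\ell_{\tau'}(v')|\ge1$, then $N_F((t,v),(t',v'))$ is nonzero and has the sign of $\ell_{\tau'}(v')$.*

*Proof.* At each node $0<\tau<T$, prescribe

$$P(\tau)=P_\tau,\qquad C(\tau)=0,\qquad P'(\tau)^Tv+C'(\tau)\equiv\Lambda_\tau\ell_\tau(v),$$

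with constants $\Lambda_\tau>0$. For $t=\tau$ and $t'=\tau'$, we then have

$$N_F=(\tau'-\tau)\big(3\Lambda_{\tau'}\ell_{\tau'}(v')+\Lambda_\tau\ell_\tau(v)\big)+O(1).$$

The remainder is bounded on $W_\tau\times W_{\tau'}$ independently of these constants. Choose the constants in increasing order of the nodes, each so large that the first term determines the sign whenever $|\ell_{\tau'}(v')|\ge1$.

Realize the prescribed data by bump functions. Both assertions now hold at the exact node times, with interior inclusion in i) and a strict sign in ii). By compactness, they persist for small $\xi$. □

**Theorem 3.** *Suppose that A2 and A3 hold. There is a coercive $f\in C^\infty(\mathbb R^n)$ for which the origin is an isolated stationary point, has Hessian $H$, and is a trap. Moreover, $\|\nabla^2f\|\le c_n\|H\|$ everywhere, where $c_n$ depends only on $n$.*

*Proof.* **Part 1: the clock.** Let $\psi$ be a multiple of $\exp(-1/(s(1-s)))$ on $(0,1)$ and zero elsewhere, with $\int\psi=1$. Put $\rho(s)=1-\frac12\int_{-\infty}^s\psi$. Choose an integer $D$ with $(1+a\|A\|)^2\le2^{D-1}$, and define

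$$n_j=\lceil2^j/j^2\rceil,\qquad U_j=2^{-(n_1+\dots+n_{j-1})},\qquad\Theta_1=0,\qquad\Theta_{j+1}=\Theta_j+n_j(DT+2a).$$

We call $[\Theta_j,\Theta_{j+1}]$ *stage $j$*. Define $X$ by $X(\infty)=0$ and, on stage $j$,

$$X'(t)=2^{-j}\rho(s),\qquad s=1+\frac{t-\Theta_{j+1}}{an_j}.$$

Since $\sum2^{-j}n_j<\infty$, this is a smooth increasing function. The *time* of a point $(y,u)$ with small $y<0$ is $t=X^{-1}(y)$. Define $\phi$ by $\phi(0)=0$ and

$$\phi'(X(t))=-\frac{X(t+a)-X(t)}a=-2^{-j}\int_0^1\rho(s+z/n_j)\,dz.\tag{6}$$

A gradient step of size $a$ on $\phi$ advances the time by exactly $a$. Where $X'$ is constant on $[t,t+a]$, a step of size $b$ advances it by exactly $b$.

We have $d/dy=2^j(an_j\rho(s))^{-1}d/ds$. Hence $\phi^{(i+1)}=O(2^{-j}j^{2i})$ on stage $j$, for each $i\ge0$. All derivatives of $\phi$ thus tend to zero as $y\uparrow0$, and the even extension of $\phi$ is $C^\infty$.

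**Part 2: the objective.** Stage $j$ begins with $Dn_j$ gates. For $0\le i<Dn_j$, gate $i$ has starting time $\Theta=\Theta_j+iT$ and scale $U=2^{-i}U_j$. It contributes the term

$$UP(t-\Theta)^Tu+U^2C(t-\Theta).$$

The *markers* of stage $j$ are the starting times of its gates and the times $\Theta_j+Dn_jT+ia$, for $0\le i<2n_j$. Fix a smooth $\zeta$, supported in $(-h,h)$, with $\zeta(t)=t$ for $|t|\le h/2$. A marker $\Theta$ of stage $j$ contributes $e^{-j^2}\zeta(t-\Theta)$.

Let $\Xi(y,u)$ be the sum of all these terms, with $\Xi=0$ for $y\ge0$. It is affine in $u$. On stage $j$, the $i$th $y$-derivatives of its coefficients are $O(2^{ij}e^{-j^2})$. Therefore $\phi+\Xi$ is $C^\infty$ near the origin, and it vanishes with all its derivatives at $y=0$.

Take a smooth compactly supported $\chi$ equal to one on the unit ball, and put

$$f(x)=\chi(x/\varrho)(\phi+\Xi)-\tfrac12\chi(x)u^TAu+\|A\|(1-\chi(x))\|x\|^2.\tag{7}$$

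The $C^2$ norm of the first term tends to zero with $\varrho$. For small $\varrho$, the function $f$ is coercive and satisfies the Hessian bound. Near the origin it equals $\phi+\Xi-\frac12u^TAu$, so $\nabla f(0)=0$ and $\nabla^2f(0)=H$. Since $|\phi'|\ge2^{-j-1}$ dominates $\partial_y\Xi$ on late stages, this stationary point is isolated.

Inside a gate, use the coordinates $(t-\Theta,v)$ with $v=u/U$. They are affine functions of $x$, and $\phi$ is affine there. A gradient step sends $v$ to $v-\alpha\nabla_vF$. By Remark 2, $N_f=U^2N_F$ for a step between two nodes other than $0$ and $T$.

**Part 3: steps that start or end at a marker.** Consider a step in a late stage $j$ between two nodes or markers, with time errors at most $\xi$ and $u=O(U_j)$ at both ends. Suppose that at least one end is at a marker. We claim that $N_f>0$.

The step takes time at least $2h$, and $X'$ varies along it by a factor at most two. Each marker at an end therefore contributes to $N_f$ at least

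$$e^{-(j+1)^2}(h-4\xi)\ge\tfrac12he^{-(j+1)^2}.$$

The gate terms and the quadratic term contribute $O(U_j^2)$, which is negligible in comparison.

It remains to bound $N_\phi$ from below. By (6),

$$\phi''(X(t))=\frac{X'(t)-X'(t+a)}{aX'(t)}.$$

Along the step, the numerator is proportional to a moving average of $\psi$ within an $s$-interval of length at most $3/\bar n$, where $\bar n$ is $n_j$ or $n_{j-1}$. There are two cases.

- If $s(1-s)\ge\bar n^{-1/3}$ throughout this interval, then $|(\log\psi)'|\le\bar n^{2/3}$ there. For large $j$, the function $\phi''$ is then positive and varies by a factor at most four. Lemma 1 gives $N_\phi>0$.
- Otherwise $\psi=O(\exp(-\bar n^{1/3}/2))$ on the whole interval. Lemma 1 gives the same bound for $|N_\phi|$, which is again negligible.

This proves the claim.

**Part 4: the induction.** Let $J$ be large. Suppose that $x_1$ is at node $0$ of a gate in stage $J$, with time error less than $\xi/2$, and that $\alpha_1=a$. We show that every later iterate is either at a node of a gate with an allowed step size, or at one of the remaining markers with step size $a$ and $\|u\|_\infty\le U_j$. Such iterates lie in any prescribed neighborhood of the origin once $J$ is large, so Lemma 2 applies to them.

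By (6), time errors are changed only by $\partial_y\Xi$. The change is $O(4^je^{-j^2})$ per step in stage $j$, and that stage takes $O(n_j)$ steps. For large $J$, the sum over all $j\ge J$ is less than $\xi/2$. The time errors therefore stay below $\xi$.

Within a gate, Lemma 4 i) places the next iterate in the required box. At nodes $0$, $a$ and $T$, the preceding step has a marker at one end, so Part 3 and (4) give the step size $a$. At any other node $\tau$, Lemma 4 ii) shows that $N_f\ge0$ implies $\ell_\tau(v)>-1$, and that $N_f<0$ implies $\ell_\tau(v)<1$. Thus (4) selects an allowed step size.

Each gate is left with $\|u\|_\infty\le U/2$, as the next gate requires. After the last gate of stage $j$, Part 3 gives $2n_j$ steps of size $a$, each of which multiplies $u$ by $I+aA$. During and after these steps,

$$\|u\|_\infty\le2^{(D-1)n_j}\,2^{-Dn_j}U_j=U_{j+1}.$$

This completes the induction and shows that $x_k\to0$.

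**Part 5: the starting points.** Choose $x_0$ with time $\Theta_J+T-\alpha_0$. Since the update of $u$ is affine, we can choose $u_0=O(U_J)$ so that $u_1=0$. The time of $x_1$ is $\Theta_J+T+o(1)$ as $J\to\infty$.

Because $T\ge2$ and $3h<\alpha_0\le1$, all marker terms vanish near $x_0$. Also, $\phi$ is affine along this step. Hence

$$N_f(x_0,x_1)=(3\alpha_0+o(1))e^{-J^2}>0.$$

The hypotheses of Part 4 therefore hold strictly. By continuity, they hold on an open neighborhood of $x_0$. Since $J$ can be arbitrarily large, the origin is a trap. □

**Corollary 1.** *Let $n=2$, and let $H$ have eigenvalues $0$ and $-\lambda<0$. If $\lambda>\sqrt{\theta_1\theta_2}$, every saddle point with Hessian $H$ is locally avoided. If $\lambda<\sqrt{\theta_1\theta_2}$, some coercive $C^\infty$ function has a trap with Hessian $H$.*

*For the experimental parameters in Remark 1, a planar strict saddle point with eigenvalues below $10^6$ is locally avoided unless its spectrum is $\{0,-\lambda\}$ with $0<\lambda\le1$. Every $\lambda\in(0,1)$ occurs for a trap.*

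*Proof.* We have

$$K(H)-1=\frac{1-ab\lambda^2}{(1+a\lambda)(1+b\lambda)}.$$

Now apply Theorems 1–3. □

The objective in Theorem 3 depends on the exact values of $\theta_1$ and $\theta_2$. For a weak enough negative eigenvalue, a different gate removes this dependence.

**Theorem 4.** *Let $L>0$, and let $\mathcal K$ be a compact subset of $\{(\theta_1,\theta_2):0<\theta_1<\theta_2\}$. There is a coercive $f\in C^\infty(\mathbb R^2)$, with $\|\nabla^2f\|\le L$, having an isolated degenerate strict saddle point which is a trap for all parameters satisfying A2 and $(\theta_1,\theta_2)\in\mathcal K$. The same holds if $\hat\gamma_k$ is replaced by the Barzilai–Borwein quotient $(g_k-g_{k-1})^Td_{k-1}/\|d_{k-1}\|^2$.*

*Proof.* Let $w$ vanish for $s\le1$ and satisfy

$$w''(s)=\sum_{i=1}^5c_i\psi(s-i),\qquad(c_1,\dots,c_5)=(3,-7,3,3,-2).$$

Since $\sum c_i=\sum ic_i=\sum i^2c_i=0$, the function $w$ is supported in $[1,6]$ and $\int w=0$. The values of $w'$ at $1,\dots,6$ are $0,3,-4,-1,2,0$. By the symmetry of $\psi$, the integral of $w'$ between consecutive integers is the mean of its endpoint values. Thus

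$$\int_{\{w''>0\}}w'=-\tfrac12,\qquad\int_{\{w''<0\}}w'=\tfrac12.\tag{8}$$

For small $\kappa>0$, put $\beta=1-\frac18\kappa^2\min_{\mathcal K}(a-b)$ and use the gate

$$A=\kappa^4,\qquad P(t)=\kappa^2w(\kappa t),\qquad C=0,\qquad T=7/\kappa.$$

Repeat Parts 1 and 2 of the preceding proof with $D=1$, with $1$ in place of $a$, and without marker terms. Give gate $i$ of stage $j$ the scale $\beta^iU_j$, where now $U_j=\beta^{(n_1+\dots+n_{j-1})/2}$. The smoothness estimates are unchanged, and (7) has $\|\nabla^2f\|\le L$ for small $\kappa$.

Follow a run through a late gate, from its first iterate with local time $t\ge0$ to its first with $t\ge T$. Put $s_k=\kappa t_k$, and assume that the entry value satisfies $|v_{\rm in}|\le1$. Once $2^jU_j\le1$, we have, uniformly on $\mathcal K$,

$$h_k:=s_{k+1}-s_k=\kappa\alpha_k(1+O(\kappa^3)),\qquad v_{k+1}=(1+\alpha_k\kappa^4)v_k-\alpha_k\kappa^2w(s_k).$$

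There are $O(1/\kappa)$ steps, so $v_k=v_{\rm in}+O(\kappa)$ throughout. Taylor expansion of $\int w=0$ over the steps gives

$$\sum h_kw(s_k)=-\tfrac12\sum h_k^2w'(s_k)+O(\kappa^2).$$

Consequently,

$$v_{\rm out}-v_{\rm in}=\frac{\kappa^2}2\sum\alpha_kh_kw'(s_k)+O(\kappa^3).\tag{9}$$

Suppose that $|v_{\rm in}|\ge\frac12$. Each step changes $v$ by $O(\kappa^2)$. By Lemma 1, the step that ends at $s_k\in(1,6)$ has

$$N_F=\kappa^4(t_k-t_{k-1})^2\big(v_{\rm in}w''(s_k)+O(\kappa)\big).$$

Outside neighborhoods of the integers whose lengths tend to zero with $\kappa$, rule (4) therefore gives $a$ where $v_{\rm in}w''>0$ and $b$ where $v_{\rm in}w''<0$. From (8) and (9),

$$v_{\rm out}-v_{\rm in}=-\operatorname{sign}(v_{\rm in})\,\frac{a-b}4\,\kappa^2+o(\kappa^2).$$

Hence $|v_{\rm out}|\le\beta$ for small $\kappa$. If $|v_{\rm in}|\le\frac12$, the same bound follows from $v_{\rm out}=v_{\rm in}+O(\kappa)$.

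After the gates of stage $j$, the rest of the stage has $y$-length at most $2n_j2^{-j}$, and $|\phi'|\ge2^{-j-1}$ on it. The step sizes used there sum to at most $4n_j+a$. For small $\kappa$, they multiply $|u|$ by at most

$$\exp\big(\kappa^4(4n_j+a)\big)\le\beta^{-n_j/2}.$$

The next stage is thus entered with $|u|\le U_{j+1}$, at a local time $O(1)$ where $w(\kappa t)=0$.

Now fix the parameters and take $J$ large. By induction, every $x_0$ with time in $(\Theta_J,\Theta_J+1)$ and $|u_0|<U_J$ stays in a prescribed neighborhood of the origin and converges to it. The first step, of size $\alpha_0\le1$, takes place where $w=0$ and does not affect the estimates.

For the Barzilai–Borwein quotient, the weight $4s-1$ in Lemma 1 becomes $1$. Lemma 2 and the argument above remain valid. □

**Remark 3.** If $L<\min\{1,\theta_1\}$, every step size in these runs is below $1/L$. By [7], either of the step sizes $a$ and $b$, used alone, avoids the saddle point from almost every starting point. Alternating between them according to (4) does not.

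**Remark 4.** Exhaust the set of pairs $(\theta_1,\theta_2)$ by countably many compact sets. Glue the corresponding local examples, with $L=1$ and suitable additive constants, into $\|x\|^2$ on disjoint discs tending to infinity. This gives one coercive $C^\infty$ function on $\mathbb R^2$ which has a trap for every parameter choice satisfying A2. All our examples are smooth and coercive, so they satisfy the convergence assumption of [13].

## 5 Conclusion

The convergence theorem of [13] cannot be strengthened to almost sure avoidance of strict saddle points, even for $C^\infty$ functions of two variables and generic parameters. For degenerate planar saddle points, local avoidance is guaranteed when the negative eigenvalue exceeds $\sqrt{\theta_1\theta_2}$ in magnitude, and it can fail at every smaller magnitude. At saddle points with negative semidefinite Hessian, the failure disappears if a negative estimate is treated like a small positive one, as in the spectral projected gradient method [4].

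We have not decided the case $K(H)=1$. For $K(H)>1$ and $n\ge3$, we have not treated larger kernels or rational $\theta_2/\theta_1$. Our examples also rely on functions that are flat at the saddle point, and we do not know whether the repair can create a trap for an analytic objective.

## References

1. Ahookhosh, M. and Amini, K. *An efficient nonmonotone trust-region method for unconstrained optimization*, Numer. Algorithms 59(2012) 523–540.

2. Barzilai, J. and Borwein, J. M. *Two-point step size gradient methods*, IMA J. Numer. Anal. 8(1988) 141–148.

3. Biglari, F. and Solimanpur, M. *Scaling on the spectral gradient method*, J. Optim. Theory Appl. 158(2013) 626–635.

4. Birgin, E. G., Martínez, J. M. and Raydan, M. *Nonmonotone spectral projected gradient methods on convex sets*, SIAM J. Optim. 10(2000) 1196–1211.

5. Brockett, R. W. and Liberzon, D. *Quantized feedback stabilization of linear systems*, IEEE Trans. Automat. Control 45(2000) 1279–1289.

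6. Cover, T. M. *Enumerative source encoding*, IEEE Trans. Inform. Theory 19(1973) 73–77.

7. Lee, J. D., Panageas, I., Piliouras, G., Simchowitz, M., Jordan, M. I. and Recht, B. *First-order methods almost always avoid strict saddle points*, Math. Program. 176(2019) 311–337.

8. Li, D., Jiang, X. and Hong, M. *Barzilai–Borwein fails superlinear convergence on an open set of quadratics for every dimension $n\ge4$*, arXiv:2607.21579, 2026.

9. Muşat, A.-A. and Boumal, N. *Gradient descent avoids strict saddles with a simple line-search method too*, arXiv:2507.13804, 2025, revised 2026.

10. Muşat, A.-A. and Boumal, N. *A non-autonomous center-stable set theorem for saddle avoidance in optimization*, arXiv:2603.02782, 2026.

11. Panageas, I., Piliouras, G. and Wang, X. *First-order methods almost always avoid saddle points: the case of vanishing step-sizes*, arXiv:1906.07772, 2019.

12. Rieussec, J. and Bastin, F. *Structural conditions on trust-region radius updates. Part II: second-order convergence and asymptotic radius behaviour*, arXiv:2610.26137, 2026.

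13. Saeidian, Z. and Peyghami, M. R. *An adaptive nonmonotone trust region method for unconstrained optimization problems based on a simple subproblem*, Iran. J. Numer. Anal. Optim. 5(2)(2015) 95–117.

14. Schaeffer, H. and McCalla, S. G. *Extending the step-size restriction for gradient descent to avoid strict saddle points*, arXiv:1908.01753, 2019.

15. Tatikonda, S. and Mitter, S. *Control under communication constraints*, IEEE Trans. Automat. Control 49(2004) 1056–1068.

16. Yang, S. and Yuan, Y.-X. *The sharp worst-case asymptotic rate of the Barzilai–Borwein method in $\mathbb R^d$ and Hilbert spaces*, arXiv:2608.07839, 2026.
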